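# An elementary proof of Marchina's inequality for suprema of empirical processes with heavy left tails

Claude

*Autonomous unpublished manuscript*

*Une preuve élémentaire de l'inégalité de Marchina pour les suprema de processus empiriques à queues gauches lourdes*

**Abstract.** This Note gives a short, self-contained proof of Marchina's deviation inequality for suprema of empirical processes indexed by centered functions that are at most 1 and have left tails dominated by a Pareto law of index $1<p<2$. The hypotheses and constants are the original ones, apart from a misprinted sign, which we show must be corrected. The convex comparison theorems of the original proof are replaced by Taylor's formula and the inequality $e^y\ge 1+y$.

**Résumé.** Cette Note donne une preuve courte et autonome de l'inégalité de déviation de Marchina pour les suprema de processus empiriques indexés par des fonctions centrées, majorées par 1, dont la queue gauche est dominée par une loi de Pareto d'indice $1<p<2$. Les hypothèses et les constantes sont celles d'origine, à une erreur de signe près, dont nous montrons qu'elle doit être corrigée. Les théorèmes de comparaison convexe sont remplacés par la formule de Taylor et l'inégalité $e^y\ge 1+y$.

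## 1. Introduction

Consider independent copies $X_1,\dots,X_n$ of a random element $X$ of a measurable space $\mathcal X$, and a nonempty countable class $\mathcal F$ of measurable functions $f:\mathcal X\to\,]-\infty,1]$. We study the upper deviations of

$$Z_n:=\sup_{f\in\mathcal F}\sum_{k=1}^n f(X_k)$$

when the left tails of the variables $f(X)$ may decay as slowly as $u^{-p}$, with $1<p<2$. The variances can then be infinite, and Bennett-type bounds such as Bousquet's [2] give no information.

Rio [9] used a martingale method to bound the Laplace transform of $Z_n$ without assuming second moments. Marchina [7, Theorem 2.1] then obtained an explicit exponential inequality under Pareto domination. His proof compares each martingale increment with a member of a family of extremal laws, and then compares these laws with one another over a cone of convex functions due to Pinelis. Both comparisons are imported from [6, Lemmas 4.3 and 4.6]. The Laplace transform of the final law is then estimated through an alternating series. We know of no other proof. Recently, Eshima, Esposito and Paudice [3] derived a related inequality from a tensorization of the reverse Kullback–Leibler divergence. It requires a finite $p$-th moment and, as they point out, does not contain Marchina's theorem.

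We show here that no extremal law is needed. We keep the martingale decomposition of [9,7] and the usual leave-one-out bounds (see also [2]). We bound the log-Laplace transform of each increment by means of $\log z\le z-1$. This device is classical, going back at least to Bennett [1] and Freedman [4]. For variables bounded on one side or without variance, see Maurer [8], Fan, Grama and Liu [5], and [3].

What remains is to estimate $\mathbb E[e^{tY}-1-tY]$ for a single variable $Y\le1$. This is Lemma 3.1, the new ingredient. As in [7], the main term comes from extending a Pareto integral down to the origin. We keep the surplus created by this extension instead of discarding it. It turns out to compensate for treating all values of $Y$ in $[-1,1]$ as if they were equal to $1$, which is why the comparison theorems can be dropped at no cost in the constants.

## 2. Result

We write $y_+=\max(y,0)$ and $u\vee v=\max(u,v)$. Fix $1<p<2$ and $c>0$, and let $\eta$ be a negative random variable with $\mathbb P(\eta\le -u)=\min(1,(c/u)^p)$ for $u>0$. Put

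$$\phi(y):=e^y-1-y=\sum_{k\ge2}\frac{y^k}{k!},\qquad \alpha_p:=\frac{c^p\,\Gamma(2-p)}{p-1}.$$

The hypotheses of [7] are the following.

**Assumption 2.1.** Every $f\in\mathcal F$ satisfies $f\le1$ and $\mathbb E[f(X)]=0$.

**Assumption 2.2.** $c^p\ge (p-1)/(2p-1)$.

**Assumption 2.3.** $\mathbb E[(-u-f(X))_+]\le\mathbb E[(-u-\eta)_+]$ for every $f\in\mathcal F$ and every $u>0$.

**Theorem 2.1** (Marchina [7], with the sign of $\beta_p$ corrected). *Suppose that Assumptions 2.1–2.3 hold. Denote by $q_0$ the solution in $]0,1[$ of*

$$q_0=c\,\frac p{p-1}(1-q_0)^{1-1/p},\tag{2.1}$$

*and put $t_0:=(1-q_0)^{1/p}/c$. If $0\le x\le q_0\Gamma(2-p)$, then*

$$\mathbb P(Z_n-\mathbb E[Z_n]\ge nx)\le\exp\big(-n\gamma_p\,x^{p/(p-1)}(1-\varepsilon_p(x))\big),\tag{a}$$

*with*

$$\gamma_p:=\frac{p-1}p(p\alpha_p)^{-1/(p-1)},\qquad \varepsilon_p(x):=\frac p{p-1}\sum_{k\ge2}\frac{q_0}{k!}\,x^{(k-p)/(p-1)}(p\alpha_p)^{-(k-1)/(p-1)}.$$

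*If $x>q_0\Gamma(2-p)$, then*

$$\mathbb P(Z_n-\mathbb E[Z_n]\ge nx)\le\exp\big(-n(t_0x-\beta_p)\big),\tag{b}$$

*with*

$$\beta_p:=(1-q_0)\frac{\Gamma(2-p)}{p-1}+q_0\,\phi(t_0).$$

**Remark 2.2** *(The sign of $\beta_p$).* Formula (2.7) of [7] gives the opposite of this $\beta_p$. This is a misprint: the last step of the proof in [7], which substitutes $t=t_0$ in (3.13) there, yields the value above.

With the printed sign, (b) would be false. Take $p=11/10$ and $c^p=1/12$, so that $q_0=11/12$ and $t_0=1$. Let $X=\eta$ and $\mathcal F=\{f\}$, where $f(y)=y$ for $y\le-1$ and $f(y)=1$ otherwise. Then $\eta\le f(X)\le1$ and $\mathbb E[f(X)]=-\frac{11}{12}+\frac{11}{12}=0$, so the three assumptions hold. Since $\Gamma(9/10)=1.068\ldots<12/11$, the point $x=1$ lies in the range of (b). There the probability equals $(11/12)^n$, whereas the printed bound is smaller than $e^{-n}$.

We deduce the theorem from the following bound, which needs neither centering nor Assumption 2.2.

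**Proposition 2.3.** *Suppose that every $f\in\mathcal F$ satisfies $f\le1$, and that each variable $Y=f(X)$ satisfies*

$$\mathbb E[(-u-Y)_+]\le\frac{c^p\,u^{1-p}}{p-1}\qquad\text{for all }u\ge1.\tag{2.2}$$

*Then, for $0<t\le1$,*

$$\log\mathbb E\big[e^{t(Z_n-\mathbb E[Z_n])}\big]\le n\,\ell(t),\qquad\text{where }\ \ell(t):=\alpha_pt^p+(1-c^p)\phi(t).$$

Assumption 2.3 implies (2.2), because $\mathbb E[(-u-\eta)_+]\le\int_u^\infty(c/v)^p\,\mathrm dv$.

## 3. Proof

We first work under the hypotheses of Proposition 2.3, with $0<t\le1$ fixed. Each $f(X)$ is integrable by (2.2), hence so is $Z_n\le n$. Monotone convergence, applied to $\mathbb E[Z_n]$ and $\mathbb E[e^{tZ_n}]$, reduces the proposition to the case of a finite class $\mathcal F$.

Write $\mathbb E_k$ for the conditional expectation given $X_1,\dots,X_k$, with $\mathbb E_0=\mathbb E$, and set

$$Z_n^{(k)}:=\max_{f\in\mathcal F}\sum_{j\ne k}f(X_j),\qquad D_k:=Z_n-Z_n^{(k)},\qquad Y_k:=\mathbb E_k[D_k].$$

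By independence, $\mathbb E_k[Z_n^{(k)}]=\mathbb E_{k-1}[Z_n^{(k)}]$. Therefore

$$Z_n-\mathbb E[Z_n]=\sum_{k=1}^n\Delta_k,\qquad\Delta_k:=\mathbb E_k[Z_n]-\mathbb E_{k-1}[Z_n]=Y_k-\mathbb E_{k-1}[Y_k].\tag{3.1}$$

Steps 1 and 2 below prove the proposition, and Step 3 derives the theorem.

### Step 1: Linearizing the logarithm

The inequality $\log z\le z-1$, followed by Jensen's inequality for the convex function $\phi$, gives

$$\log\mathbb E_{k-1}[e^{t\Delta_k}]=\log\mathbb E_{k-1}[e^{tY_k}]-t\,\mathbb E_{k-1}[Y_k]\le\mathbb E_{k-1}[\phi(tY_k)]\le\mathbb E_{k-1}[\phi(tD_k)].\tag{3.2}$$

### Step 2: A bound for one variable

**Lemma 3.1.** *If $Y\le1$ satisfies (2.2), then $\mathbb E[\phi(tY)]\le\ell(t)$ for $0<t\le1$.*

**Proof of Lemma 3.1.** For every $y\le1$, we have

$$\phi(ty)\le\phi(t)+t^2\int_0^\infty e^{-tu}\big(-(u\vee1)-y\big)_+\,\mathrm du.\tag{3.3}$$

Indeed, if $|y|\le1$, the power series of $\phi$ shows that $\phi(ty)\le\phi(t)$. If $y=-s<-1$, insert $(s-u)_+=(1-u)_++(s-(u\vee1))_+$ into Taylor's formula

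$$\phi(-ts)=t^2\int_0^\infty e^{-tu}(s-u)_+\,\mathrm du.$$

The first summand contributes $\phi(-t)\le\phi(t)$, and the second contributes the last term of (3.3).

Now take expectations in (3.3). By Tonelli's theorem, (2.2) and the identity $\int_0^\infty e^{-tu}u^{1-p}\,\mathrm du=\Gamma(2-p)t^{p-2}$,

$$\begin{aligned}\mathbb E[\phi(tY)]&\le\phi(t)+\frac{c^pt^2}{p-1}\int_0^\infty e^{-tu}(u\vee1)^{1-p}\,\mathrm du\\&=\phi(t)+\alpha_pt^p-c^p\,t^2\int_0^1e^{-tu}\,\frac{u^{1-p}-1}{p-1}\,\mathrm du.\end{aligned}$$

Finally, apply $e^y\ge1+y$ to both $e^{-tu}$ and $u^{1-p}=e^{(p-1)\log(1/u)}$. Since $t\le1$,

$$t^2\int_0^1e^{-tu}\,\frac{u^{1-p}-1}{p-1}\,\mathrm du\ \ge\ t^2\int_0^1(1-u)\log\frac1u\,\mathrm du=\frac34t^2\ \ge\ (e-2)t^2\ \ge\ \phi(t),$$

where the last inequality comes from the power series of $\phi$. This proves the lemma. $\square$

**Proof of Proposition 2.3.** Fix the values of $(X_j)_{j\ne k}$, and choose $f\in\mathcal F$ attaining the maximum in $Z_n^{(k)}$. Whatever the value of $X_k$,

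$$f(X_k)\le D_k\le1.$$

The left-hand side of (2.2) is nonincreasing in $Y$, so $D_k$, as a function of $X_k$ alone, satisfies the hypotheses of Lemma 3.1. Integrating first in $X_k$ and then in $X_{k+1},\dots,X_n$, we obtain $\mathbb E_{k-1}[\phi(tD_k)]\le\ell(t)$. Hence $\mathbb E_{k-1}[e^{t\Delta_k}]\le e^{\ell(t)}$ by (3.2). In view of (3.1), using this successively for $k=n,\dots,1$ gives the result. $\square$

### Step 3: Chernoff's bound

**Proof of Theorem 2.1.** The definition of $t_0$ and Equation (2.1) read

$$1-q_0=c^pt_0^p,\qquad q_0=\frac p{p-1}\,c^pt_0^{p-1}.\tag{3.4}$$

If $t_0>1$, adding these identities gives $1>c^p(2p-1)/(p-1)$, contrary to Assumption 2.2. So $t_0\le1$, and the first identity yields $1-c^p\le q_0$. As $\phi\ge0$, Proposition 2.3 and Markov's inequality give

$$\mathbb P(Z_n-\mathbb E[Z_n]\ge nx)\le\exp\big(-n(tx-\alpha_pt^p-q_0\phi(t))\big)\qquad\text{for }0<t\le1.\tag{3.5}$$

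Inequality (a) is trivial for $x=0$. For $0<x\le q_0\Gamma(2-p)$, take $t=(x/(p\alpha_p))^{1/(p-1)}$. By (3.4), $q_0\Gamma(2-p)=p\alpha_pt_0^{p-1}$, so $t\le t_0\le1$. For this $t$,

$$tx-\alpha_pt^p=\frac{p-1}p\,tx=\gamma_px^{p/(p-1)},\qquad\varepsilon_p(x)=\frac p{p-1}\sum_{k\ge2}\frac{q_0\,t^{k-1}}{k!\,x}=\frac{q_0\phi(t)}{\gamma_px^{p/(p-1)}},$$

and (3.5) becomes (a).

For (b), take $t=t_0$ in (3.5). By (3.4), $\alpha_pt_0^p+q_0\phi(t_0)=\beta_p$. $\square$

**Remark 3.2.** Step 3 can be run without replacing $1-c^p$ by $q_0$. Under the hypotheses of Proposition 2.3 alone, this gives (a) for all $0\le x\le p\alpha_p$, with $1-c^p$ in place of $q_0$ in the definition of $\varepsilon_p(x)$. In particular, when $c\ge1$, the term $\varepsilon_p(x)$ can be omitted on this range.
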